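\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Fb}{\bar F}
\newcommand{\tb}{\bar t}
\newcommand{\ab}{\bar\alpha}
\newcommand{\ob}{\bar o}
\newcommand{\Xu}{X^{\uparrow}}
\newcommand{\Xd}{X^{\downarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
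\newtheorem{definition}{Definition}

\title{Instance-Optimal Ranking from Human Feedback\\ in Log-Concave Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly sees the best $m$ of $k$ items, as ordered by a random utility model with unknown log-concave noise. It must correctly order all pairs of items whose utilities differ by at least $\eps$. We determine how many observations this takes on \emph{every} instance, up to logarithmic factors. Let $H_\eps$ be the smallest squared Hellinger distance by which the law of an observation changes when two such items are exchanged. A learner that is told everything except which of these two items is which needs of order $1/H_\eps$ observations. We give one polynomial-time algorithm that matches this bound for all log-concave noise laws, all utilities, all $\eps$, and all $m$ from winner-only to full-ranking feedback. It is told nothing about the noise, not even its scale. The optimal rate can be polynomially better than the known worst-case rate. For example, sorting $k$ evenly spaced items under uniform noise takes $k^{4/3}$ full rankings up to logarithms, against $k^2$ for head-to-head frequencies and $k$ for numerical scores.
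\end{abstract}

\section{Introduction}

Recommender systems, model leaderboards and reinforcement learning from human feedback all infer the quality of items from comparative judgments. The standard description of such judgments is the Random Utility Model (RUM) \citep{thurstone}: an evaluator perceives the utility of each item with independent noise, and reports an ordering of the perceived values. The learner never sees these values and rarely knows the law of the noise.

\citet{amm} asked how many ordinal observations are needed to recover the ranking of the utilities up to gaps of size $\eps$, when the noise is log-concave with variance at most $V$. They obtained the rate $V/\eps^2$ for full rankings, and $V/(\eps^2P_{\min})$ when only the winner is reported, where $P_{\min}$ is the smallest winning probability. These rates are tight on instances with Gumbel noise. Intermediate feedback, such as a top-$m$ list, and weaker conditions on the noise were left open.

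A worst-case rate does not say how much information the observations hold on a given instance. A ranking shows more about two items than which of them came first: it places both among all the other items, which act as the marks of a random ruler. A learner that knew the noise law and the other utilities could read this ruler. We therefore ask:
\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
Can a learner that knows neither the noise nor the utilities rank, on \emph{every} instance, as quickly as one that knows everything except the order of a single pair?
\end{tcolorbox}
Up to logarithmic factors, it can. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Instance-optimal Sample Complexity.} Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the sample complexity of every instance is that of its hardest two-point test. This holds for top-$m$ feedback with any $m$, and with no condition on the utilities.
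\item \textbf{An Algorithm without Noise Parameters.} The algorithm runs in polynomial time and takes only the data and a confidence level. It also works for all bi-log-concave noise laws, a larger class that contains multimodal densities.
\item \textbf{Explicit Rates.} For Gaussian, Gumbel, logistic and Laplace noise, Theorem~\ref{thm:smooth} gives the rate for every $m$ in closed form. For noise with sharp edges, Theorem~\ref{thm:edges} exhibits new exponents, strictly between those of head-to-head frequencies and of numerical scores.
\end{itemize}
Appendix~\ref{app:related} reviews earlier work. The proofs are in Appendices~\ref{app:main}--\ref{app:aux}.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $C$ is an absolute constant that may change between occurrences.

\textbf{Distances.} For laws $P,P'$ on a finite set, $\Hel^2(P,P')=1-\sum_\ell\sqrt{P(\ell)P'(\ell)}$. The affinity $1-\Hel^2$ is multiplicative over products, and $\Hel^2\le\TV\le\sqrt{1-(1-\Hel^2)^2}$.

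\textbf{Log-concavity.} The noise law $\nu$ has density $f$, distribution function $F$ and survival function $\Fb=1-F$. Our only assumption is:
\begin{itemize}
\item[\textbf{(LC)}] Both $F$ and $\Fb$ are log-concave.
\end{itemize}
Such laws are called \emph{bi-log-concave}, and they include every law with a log-concave density \citep{bagnoli}. On the interval where $0<F<1$, the density is positive and continuous, the hazard rate $f/\Fb$ is non-decreasing, and the reversed hazard rate $f/F$ is non-increasing \citep[Theorem~1]{dkw}.

\section{Problem Formulation}

\subsection{Feedback-generation Process}

There are $k\ge2$ items with utilities $\bm u\in\rr^k$. In each round, independently, item $l$ receives the value $U_l=u_l+N_l$, where the $N_l$ are i.i.d.\ with law $\nu$. The learner sees the ordered \emph{list} of the $m$ items with the largest values, where $1\le m\le k-1$. Winner-only feedback is the case $m=1$, and full-ranking feedback is the case $m=k-1$.

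\subsection{The Objective}

Following \citet{amm}, a ranking of $[k]$ is \emph{$\eps$-accurate} if it puts $i$ before $j$ whenever $u_i-u_j\ge\eps$.

\begin{definition}[Swap information]
Let $P$ be the law of one list, and let $P^{ij}$ be its law when $u_i$ and $u_j$ are exchanged. We set
\[
H_{ij}:=\Hel^2(P,P^{ij}),\qquad H_\eps:=\min\{H_{ij}: u_i-u_j\ge\eps\}.
\]
\end{definition}
We assume that some gap is at least $\eps$, since otherwise every ranking is $\eps$-accurate.

\section{Top-$m$ Feedback}\label{sec:main}

We now define the Marker-based Utility Ranker (\textsc{MUR}). It works with batches of $n$ lists and with an integer $L$ of order $\log(kn)$, both fixed in Section~\ref{sec:alg}.

\subsection{Markers and Tests}

Fix two items $i\neq j$ and let $\mathcal O=[k]\setminus\{i,j\}$. Let $c_r$ be the $r$-th largest value in $\mathcal O$, with $c_r=+\infty$ for $r\le0$ and $c_r=-\infty$ for $r>k-2$. A \emph{marker} is a function $\tau\in[-\infty,\infty]$ of the values $(U_l)_{l\in\mathcal O}$. It defines two \emph{tests}:
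\begin{align*}
\Xu(\tau)&:=\one\{U_i>\max(U_j,\tau,c_m)\}-\one\{U_j>\max(U_i,\tau,c_m)\},\\
\Xd(\tau)&:=\bigl(\one\{U_i>\tau>U_j\}-\one\{U_j>\tau>U_i\}\bigr)\,\one\{\tau\ge c_{m-1}\}.
\end{align*}
Exchanging $N_i$ and $N_j$ shows that both tests have mean at most $0$ if $u_i\le u_j$. A badly chosen marker can therefore be useless, but it cannot mislead. The \emph{power} of a test $X$ with positive mean is $\cI(X):=(\EE X)^2/\EE X^2$.

\subsection{The Marker Library}\label{sec:library}

The markers are built from a preliminary ranking $\sigma$ and from $L$ training batches. A \emph{segment} is a set of items that are consecutive in the restriction of $\sigma$ to $\mathcal O$. The library contains the trivial marker $\tau=-\infty$ and the two families below.

\textbf{Order markers.} For a segment $\cG$ and an index $h$, let $\tau$ be the $h$-th largest value in $\cG$. Both tests can be read from the list. Indeed, $\Xu(\tau)\ne0$ exactly when one of $i,j$ is listed and fewer than $h$ items of $\cG$ precede the first of them. Likewise, $\Xd(\tau)\ne0$ exactly when the $h$-th item of $\cG$ is listed and one of $i,j$ precedes it but the other does not.

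\textbf{Clock markers.} These are used when $m\ge3$. They depend only on the \emph{short list}, which consists of the first $m-2$ items of $\mathcal O$ and is always visible. One segment $\cC$, the clock, measures distances by counting. A second segment $\cG$ fixes the origin of the count. The remaining parameters are integers $h_0,h_1,h_2,q,\ob,o^\star$ of absolute value at most $(kn)^2$, a number of refinement steps between $0$ and $L$, and a direction.

In a given round, the \emph{reading} $Y_l$ is the number of items of $\cC$ whose value exceeds $U_l$, and $Y_*$ is the number of items of $\cC$ in the short list. We define a sequence of integer statistics, called \emph{anchors}.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item The anchor $A_0$ is the reading of the item with the $h_0$-th largest value in $\cG$. A round is \emph{usable} for $A_0$ if this item is in the short list and $Y_*\ge A_0+\ob$.
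\item Cut $\cG$, in the order $\sigma$, into blocks of $q$ items, dropping the remainder. Given $A_\kappa$, take a new training batch. For each block $\cB$, let $o_\cB$ be the $\lceil e^{-\kappa}h_1\rceil$-th smallest of the numbers $\min(Y_l-A_\kappa,\ob)$, over all $l\in\cB$ and all rounds of the batch that are usable for $A_\kappa$.
\item The anchor $A_{\kappa+1}$ of a round is the $\lceil e^{-\kappa}h_2\rceil$-th smallest of the numbers $Y_l-o_\cB$, over all blocks $\cB$ and all $l\in\cB$. The round is usable for $A_{\kappa+1}$ if $Y_*\ge A_{\kappa+1}+\ob$.
\end{enumerate}
In the other direction, ``smallest'' is replaced by ``largest'' in steps 2 and 3. A choice of parameters is discarded if one of the order statistics does not exist, or if some $o_\cB$ equals $\ob$.

The short list determines $\min(Y_l,Y_*)$ for every $l\in\mathcal O$. Let $\tilde A\le A_{\kappa+1}$ be the anchor computed from these truncated readings. If $Y_*\ge\tilde A+\ob$, then every truncated entry exceeds $\tilde A$, because $o_\cB<\ob$, and so $\tilde A=A_{\kappa+1}$. Hence the short list shows whether a round is usable and, if it is, gives the anchor.

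Let $A$ be the last anchor. If the round is usable and the $(A+o^\star)$-th item of $\cC$ is in the short list, the clock marker $\tau$ is the value of that item. If the round is usable and that item is not in the short list, we take $\tau=c_{m-2}$ in $\Xu$. In all other cases $\tau=+\infty$.

\subsection{The \textsc{MUR} Algorithm}\label{sec:alg}

Given $T$ lists and $\delta\in(0,1)$, split the lists evenly among $\lceil8\log(2/\delta)\rceil$ \emph{runs}, with $T'$ lists each. Put $L=\lceil C_0\log(kT')\rceil$, where $C_0$ is a large absolute constant, and $n=\lfloor T'/(L(L+1))\rfloor$. A run starts from an arbitrary ranking $\sigma$ and performs $L$ stages. Each stage uses $L$ new training batches and one new test batch.

\textbf{One stage.} For every ordered pair $(i,j)$, build the library from $\sigma$ and evaluate each of its tests on the test batch. Draw the edge $i\to j$ if some test takes the values $+1$ and $-1$ respectively $S_+$ and $S_-$ times, with
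\begin{equation}\label{eq:certify}
S_+-S_->\sqrt{2L(S_++S_-)}.
\end{equation}
If the resulting graph is acyclic, replace $\sigma$ by one of its linear extensions.

\textbf{Output recommendation.} Keep the edges drawn in the last stage of more than half of the runs. Return a linear extension of this graph, or any ranking if it has a cycle.

\begin{theorem}[Instance-optimal upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\nu$ satisfy \textup{(LC)}, let $\bm u\in\rr^k$, $1\le m\le k-1$ and $\eps>0$, and suppose that $H_\eps>0$. If
\[
T\ \ge\ \frac{C}{H_\eps}\,\log^{C}\!\Bigl(\frac{2k}{H_\eps}\Bigr)\log\frac2\delta,
\]
then the output of \textup{\textsc{MUR}} is $\eps$-accurate with probability at least $1-\delta$. The running time is polynomial in $k$ and $T$.
\end{theorem}

The algorithm does not take $\eps$ as input. Moreover, for every budget $T$, all edges of the final graph are correct with probability at least $1-\delta$. For distinct utilities this gives a stopping rule for exact ranking: run \textsc{MUR} with budgets $2^s$ and confidence parameters $\delta/(2s^2)$, for $s=1,2,\dots$, until the final graph compares every pair. With probability at least $1-\delta$, the rule returns the true ranking after $\log(2/\delta)/\min_{i\ne j}H_{ij}$ lists, up to logarithmic factors.

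The proof starts from the observation that, if $H_{ij}$ is large, the list must reveal where $U_i$ falls inside some short interval. Applying one increasing map to all values leaves the list unchanged. Hence every increasing map that moves this interval must noticeably change the law of the other values. It can do so by stretching a region that holds many values, or by displacing the steep tails of many items. Apart from cases that order markers handle, we show that both obstacles must be present, and they supply the segments $\cC$ and $\cG$. To identify these segments it is enough to know the ranking up to gaps of $2(u_i-u_j)$. Each stage can therefore halve the error of the previous one.

\subsection{Information-theoretic Lower Bound}

The matching bound is the two-point argument of \citet{lecam}. It applies even to algorithms designed for the given $\nu$ and $\bm u$.

\begin{theorem}[Lower bound on every instance]\label{thm:lower}
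Let $\delta\le1/8$. Suppose that an algorithm is $\eps$-accurate with probability at least $1-\delta$ on $\bm u$ and on each vector obtained from $\bm u$ by exchanging two coordinates. If it uses a stopping time $T$, then $\EE_{\bm u}T\ge1/(32H_\eps)$. If $T$ is fixed and $H_\eps\le1/2$, then
\[
T\ge\frac1{4H_\eps}\log\frac1{4\delta}.
\]
\end{theorem}

\section{Explicit Rates}\label{sec:rates}

It remains to compute $H_{ij}$ in the model of interest. Let $P_i^{(m)}$ be the probability that item $i$ is listed.

\begin{theorem}[Smooth noise]\label{thm:smooth}
Let $\Delta=u_i-u_j>0$. If $\nu$ satisfies \textup{(LC)} and has variance at most $V$, then
\[
H_{ij}\gtrsim P_i^{(m)}\min\{1,\Delta^2/V\}.
\]
Suppose also that $f$ is positive and absolutely continuous on $\rr$, and that $(f'/f)(N_1)$ is sub-exponential. Then, for a constant $C_\nu$ that depends only on $\nu$,
\[
H_{ij}\le C_\nu\,P_i^{(m)}\min\{1,\Delta^2\}\,\log^2\bigl(e/P_i^{(m)}\bigr).
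\]
\end{theorem}

With the first bound, Theorem~\ref{thm:upper} recovers both worst-case rates of \citet{amm} up to logarithmic factors. The second bound covers Gaussian, Gumbel, logistic and Laplace noise. For these laws, the length $m$ matters only through the probabilities of being listed. Other log-concave laws behave differently.

\begin{theorem}[Noise with sharp edges]\label{thm:edges}
Fix $\gamma\in[0,1)$. Let $\nu=\mathrm{Beta}(1+\gamma,1+\gamma)$, $u_l=l/k$, $m=k-1$ and $\eps=1/k$. Then, up to powers of $\log k$ and constants that depend on $\gamma$,
\[
1/H_\eps=k^{4(1+\gamma)/(3+\gamma)}.
\]
\end{theorem}

For uniform noise ($\gamma=0$), sorting thus takes $k^{4/3}$ rankings. The head-to-head outcome of two neighbors has bias $O(1/k)$, so it needs $k^2$ rounds, which is also the order of the guarantee of \citet{amm}. If the values $U_l$ were observed, sample maxima would sort the items in about $k$ rounds.

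The exponent comes from a balance between the two segments. Counting items across a distance $d$ has error $\sqrt{d/k}$, while the $kd$ items whose supports end within that distance fix an origin up to $1/(kd)$. The two errors are equal at $d=k^{-1/3}$. A ranking therefore locates a value to within $k^{-2/3}$, although the rank of that value fluctuates on the larger scale $k^{-1/2}$.

\section{Open Challenges}

Our proof gives the power $42$ for the logarithm in Theorem~\ref{thm:upper}, and the library, although of polynomial size, is too large for practice. We do not know the smallest possible logarithmic overhead. The theorem also treats a fixed item set, and an instance-wise theory for learners that choose subsets under arbitrary log-concave noise is not covered here. Finally, it would be interesting to know whether the swap bound remains attainable for mixtures of log-concave laws, which describe evaluators of varying precision.

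\appendix

\section{Related Works}\label{app:related}

\textbf{Ranking in RUMs.} The closest work is that of \citet{amm}, from whom we take the model, the accuracy criterion, and the idea of returning a linear extension of a graph of certified comparisons. Inequality~\eqref{eq:direct} below is a top-$m$ version of their bound on the difference of two winning probabilities. Their algorithms use a variance bound to stop at a prescribed $\eps$, whereas Theorem~\ref{thm:upper} is stated for a given budget. \citet{hox}, \citet{ko} and \citet{shah} obtain minimax rates for estimating utilities when the noise law is known and smooth. \citet{sg19} study ranking from top-$m$ feedback on chosen subsets under Gumbel noise, and \citet{sg20} study best-item identification in more general RUMs. Their lower bounds are also worst-case.

\textbf{Instance optimality.} \citet{clm} give a nearly instance-optimal active algorithm for selecting the best items under Gumbel noise. Under strong stochastic transitivity alone, \citet{cgms} show that every algorithm for selecting the best items from pairwise comparisons loses a factor of about $\sqrt k$ on some instance. Some structure is thus needed for a result such as Theorem~\ref{thm:upper}.

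\textbf{Two-point rates.} The question of when two-point bounds are attainable goes back to \citet{lecam} and \citet{dl}. For the center of an unknown symmetric law observed numerically, \citet{kxz} obtain adaptive rates, \citet{cv} attain the two-point rate up to logarithms for mixtures of symmetric log-concave laws, and \citet{wg} describe and attain it for symmetric log-concave laws through gaps between dyadic quantiles. These works ask the numerical analogue of our question, and our levels are a smooth version of dyadic quantiles. That one likelihood-ratio threshold retains the Hellinger distance up to a logarithm is shown by \citet{pjl}. In our setting no value is observed, so thresholds have to be built from the other items. The coarse-to-fine alignment of rounds resembles the alignment of traces in \citet{hpp}, although we use none of their results.

\section{Technical Results and Proofs for Section~\ref{sec:main}}\label{app:main}

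\subsection{Conventions and the Levels of the Noise}

Hidden constants do not depend on $C_0$, so $L$ may be assumed larger than any of them. A quantity is \emph{negligible} if it is at most $(kn)^{O(1)}e^{-L}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We drop negligible terms next to quantities that are at least $n^{-O(1)}$. We use Bernstein's inequality in this form: a sum of independent variables bounded by $B$, with total variance $v$, is w.o.p.\ within $O(\sqrt{vL}+BL)$ of its mean.

For $z\in\rr$, define
\[
Q(z):=F^{-1}\Bigl(\frac1{1+e^{-z}}\Bigr),\quad p(z):=(F\Fb)(Q(z))\asymp e^{-|z|},\quad g(z):=f(Q(z)),\quad \rho(z):=Q'(z)=\frac{p(z)}{g(z)}.
\]
Rescaling $\bm u$, $\eps$ and the noise together does not affect the lists, so we assume $\rho(0)=1$.

\begin{lemma}\label{lem:levels}
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
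\item The functions $\log p$, $\log g$ and $\log\rho$ are $1$-Lipschitz.
\item If $z'$ lies between $0$ and $z$, then $g(z)\le2g(z')$ and $\rho(z)\le2\rho(z')$. In particular, $g\le1/2$ and $\rho\le2$.
\item If $|s-Q(z)|\le\rho(z)/2$, then $s=Q(z')$ with $|z'-z|\le2|s-Q(z)|/\rho(z)$.
\item If $\rho(z)\le r\le1$, then some $z'$ between $0$ and $z$ satisfies $\rho(z')=r$, $p(z')\ge g(z)r/2$ and $|Q(z)-Q(z')|\le2r|z|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta=F\circ Q$, so that $(\log\theta)'=1-\theta$ and $(\log(1-\theta))'=-\theta$. Since $g/\theta$ is non-increasing and $g/(1-\theta)$ is non-decreasing, $\log g$ is Lipschitz with derivative in $[-\theta,1-\theta]$. As $(\log p)'=1-2\theta$, the same holds for $\log\rho$. This gives (i). It also gives (ii), because $\int_0^\infty(1-\theta)=\int_{-\infty}^0\theta=\log2$. Part (iii) follows from $|Q(z\pm y)-Q(z)|\ge\rho(z)(1-e^{-y})\ge\rho(z)y/2$ for $0\le y\le1$. Part (iv) follows from continuity and (ii).
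\end{proof}

We write $f_l,F_l,\Fb_l$ for the functions associated with $U_l$. For item $l$, the point $u_l+Q(z)$ has \emph{level} $z$ and \emph{scale} $\rho(z)$. For an integer $z$ with $|z|\le L$, the \emph{$z$-band} of $l$ is the interval of points with level in $[z-\frac12,z+\frac12]$. W.o.p.\ every $U_l$ lies in one of its bands. For an interval $I$, Lemma~\ref{lem:levels} gives three facts that we use without further mention:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $U_l$ lies in both $I$ and its $z$-band with probability $\lesssim g(z)\min\{\rho(z),|I|\}$.
\item If $I$ contains a point whose level is within $1$ of $z$, then $\PP(U_l\in I)\gtrsim g(z)\min\{\rho(z),|I|\}$.
\item If $I$ contains a point whose level is within $1/2$ of $z$, and $|I|\le\rho(z)/10$, then all its points have level within $1$ of $z$.
\end{itemize}

\subsection{Sample Complexity Upper Bound}

Theorem~\ref{thm:upper} follows from a statement about one pair.

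\begin{proposition}\label{prop:key}
Let $\Delta=u_i-u_j>0$ and $H=H_{ij}$, and suppose that $n\ge L^{40}/H$. Then $\Delta\ge1/n$. If moreover $\Delta\ge1$ or $\sigma$ is $2\Delta$-accurate, then w.o.p.\ over the training batches the library of $(i,j)$ contains a test with positive mean and power $\gtrsim H/L^{37}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number of tests, and the time needed for each, are polynomial in $k$, $n$ and $L$. Given the earlier batches, the values of a test on the test batch are i.i.d. If $u_i\le u_j$, then Hoeffding's inequality, applied given $S_++S_-$, shows that \eqref{eq:certify} has probability at most $e^{-L}$. For large $C_0$, all edges drawn in a run are therefore correct with probability at least $0.95$.

If $T'\ge C\log^{42}(2k/H_\eps)/H_\eps$, with $C$ large in terms of $C_0$, then $n\ge L^{40}/H_\eps$. For a pair with gap at least $\eps$, the test $X$ of Proposition~\ref{prop:key} has $n\cI(X)\gtrsim L^3$, and hence also $n\EE X^2\ge n\EE X\gtrsim L^3$. By Bernstein's inequality it satisfies \eqref{eq:certify} w.o.p.

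By induction on $s$, stage $s$ draws the edges of all pairs with gap $\Delta\ge\max\{\eps,2^{1-s}\}$. For $s=1$ these pairs have $\Delta\ge1$. For $s>1$, the ranking produced by stage $s-1$ is $\max\{\eps,2^{2-s}\}$-accurate, and hence $2\Delta$-accurate. Every gap that is at least $\eps$ is at least $1/n\ge2^{1-L}$, so the last stage draws all required edges. A run thus succeeds with probability at least $0.9$. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta$. On this event the final graph contains all required edges and no wrong edge.
\end{proof}

Appendices~\ref{app:local}--\ref{app:finish} prove Proposition~\ref{prop:key}. We fix $i$ and $j$ as in its statement.

\subsection{Reduction to a Short Interval}\label{app:local}

Define
\[
\mu_0(s):=\Fb_i(s)-\Fb_j(s),\qquad\mu_1(s):=\int_s^\infty(f_iF_j-f_jF_i).
\]
Condition on the values in $\mathcal O$. With $s=\max(\tau,c_m)$, the test $\Xu(\tau)$ has mean $\mu_1(s)$ and second moment at most $2\Fb_i(s)$. If $\tau$ is finite and $\tau\ge c_{m-1}$, the test $\Xd(\tau)$ has mean $\mu_0(\tau)$ and second moment at most $2F_j(\tau)$. Otherwise it vanishes.

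The monotonicity of the two hazard rates gives $f_iF_j\ge f_jF_i$ and $f_j\Fb_i\ge f_i\Fb_j$. By the first inequality $\mu_1$ is non-increasing, and by the second $\mu_1\ge\mu_0$. To the right of $Q(\zeta)$, for $\zeta\ge0$, the hazard rate is at least $1/(2\rho(\zeta))$. Hence
\begin{equation}\label{eq:hazard}
\mu_1(s)\ge\mu_0(s)\gtrsim\min\{1,\Delta/\rho(\zeta)\}\,\Fb_i(s)\qquad\text{for }s\ge u_i+Q(\zeta).
\end{equation}
Taking $\zeta=0$ and using the monotonicity of $\mu_1$, we get $\mu_1(s)\gtrsim\min\{1,\Delta\}\Fb_i(s)$ for all $s$. The test $X_0:=\Xu(-\infty)$ therefore satisfies
\begin{equation}\label{eq:direct}
\EE X_0\gtrsim\min\{1,\Delta\}\,\EE X_0^2,\qquad\EE X_0^2=\PP(i\text{ or }j\text{ is listed})\ge\TV(P,P^{ij})\ge H.
\end{equation}
This proves the proposition when $\Delta\ge1/L$. From now on, $\Delta<1/L$.

Let $\varphi^s$ be the list obtained when $U_i$ is set to $s$, and let $K_s$ be its law. Put $x_b=u_i+Q(b)$ for integers $0\le b\le L$, and $x_b=u_j+Q(b)$ for $-L\le b<0$. For $|b|<L$, let
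\[
J_b:=[x_{b-1},x_{b+1}],\qquad\beta_b:=\min\{1,\Delta/|J_b|\},\qquad D_b:=\sup_{s,s'\in J_b}\TV(K_s,K_{s'}).
\]
Note that $|J_b|\asymp\rho(b)$.

\begin{lemma}\label{lem:local}
If $\Delta<1/L$, then $H\lesssim L^2\bigl(\max_{|b|<L}\beta_b^2\,p(b)D_b+e^{-L}\bigr)$.
\end{lemma}
\begin{proof}
Let $P'$ be the law of the list when $u_i$ is lowered to $u_j$. It is invariant under exchanging the labels $i$ and $j$, so the triangle inequality gives
\[
H\le4\Hel^2(P,P')\le2\|P-P'\|^2,\qquad\text{where }\|\psi\|^2:=\sum_\ell\frac{\psi(\ell)^2}{P(\ell)+P'(\ell)}.
\]
Let $(\chi_b)_{|b|\le L}$ be the piecewise linear partition of unity with knots $x_b$, where $\chi_{\pm L}=1$ beyond $x_{\pm L}$. Put $\psi_b=-(\mu_0\chi_b)'$ and $K\psi=\int K_s\psi(s)\,ds$. Then $P=Kf_i$, $P'=Kf_j$ and $P-P'=\sum_bK\psi_b$.

Let $|b|<L$. On $J_b$, Lemma~\ref{lem:levels} gives $f_i+f_j\asymp g(b)$, $\mu_0\lesssim\beta_bp(b)$, $|f_i-f_j|\lesssim\beta_bg(b)$ and $|\chi_b'|\lesssim1/\rho(b)$. Hence $|\psi_b|\lesssim\beta_b(f_i+f_j)$ and $\int|\psi_b|\lesssim\beta_bp(b)$. Also, $\psi_b$ is supported on $J_b$ and has integral $0$. It follows that
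\[
\|K\psi_b\|^2\lesssim\beta_b\sum_\ell|K\psi_b(\ell)|\lesssim\beta_b^2\,p(b)D_b.
\]
Similarly, $|\psi_{\pm L}|\lesssim f_i+f_j$ and $\int|\psi_{\pm L}|\lesssim e^{-L}$, so that $\|K\psi_{\pm L}\|^2\lesssim e^{-L}$. Summing the $2L+1$ norms proves the claim.
\end{proof}

Fix a maximizing $b$. Write $J_b=J=[x^-,x^+]$, $t=|J|$, $\tb=\max\{t,\Delta\}$, $\beta=\beta_b=\Delta/\tb$ and $D=D_b$. Since $p(b)\lesssim t$, we have
\begin{equation}\label{eq:size}
H\lesssim L^2\beta^2p(b)D\lesssim L^2\Delta D,\qquad\text{and so}\qquad n\tb D\ge n\Delta D\gtrsim L^{38}.
\end{equation}
In particular, $\Delta\ge1/n$. From now on, $\sigma$ is $2\Delta$-accurate. Put
\[
\alpha_0:=\PP(c_m\le x^+),\qquad R_0:=L^{20}\,\tb\alpha_0/D.
\]
If $c_m>x^+$, then $\varphi^s$ is the same for all $s\in J$. Hence $D\le\alpha_0$ and $R_0\ge L^{20}\tb$. Next, $\mu_1(x^+)\ge\mu_0(x^+)\gtrsim\beta p(b)$, so \eqref{eq:direct} gives
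\[
\cI(X_0)\gtrsim\Delta\,\EE X_0\gtrsim\Delta\beta p(b)\alpha_0=L^{-20}R_0\,\beta^2p(b)D.
\]
This proves the proposition if $R_0\ge L^{-15}$. We therefore assume $R_0<L^{-15}$.

\begin{definition}[Good marker]\label{def:good}
A marker $\tau$ is \emph{good} if the following holds for some $r\in[\tb,1/2]$ and some $\pi\gtrsim L^{-33}Dr/\tb$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $b\ge0$: w.o.p.\ $\tau\ge x^+-r$, and $\PP(\max(\tau,c_m)\le x^+)\ge\pi$.
\item If $b<0$: w.o.p.\ $\tau\le x^-+r$ or $\tau=+\infty$, and $\PP(\max(x^-,c_{m-1})\le\tau<\infty)\ge\pi$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
If $\tau$ is good, then $\Xu(\tau)$ for $b\ge0$, or $\Xd(\tau)$ for $b<0$, has positive mean and power $\gtrsim H/L^{35}$.
\end{lemma}
\begin{proof}
Let $b\ge0$. The mean is at least $\pi\mu_1(x^+)\gtrsim\pi\beta p(b)$. Since $r\le1/2\le Q(1)-Q(0)$, the point $x^+-r$ has some level $\zeta\ge0$ for $i$. By Lemma~\ref{lem:levels}(iii), either $\rho(\zeta)\le2r$ or $\rho(\zeta)\asymp t\le r$. By \eqref{eq:hazard}, the second moment is $\lesssim r/\Delta$ times the mean.

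Let $b<0$. Now $x^-+r$ has a non-positive level for $j$, with scale $O(r)$. The reflection of \eqref{eq:hazard} gives $\mu_0(s)\gtrsim(\Delta/r)F_j(s)$ for $s\le x^-+r$. By Lemma~\ref{lem:levels}(ii), $\mu_0\gtrsim\beta p(b)$ on $[x^-,x^-+r]$. So the same two bounds hold.

In both cases the power is $\gtrsim(\Delta/r)\pi\beta p(b)\gtrsim L^{-33}\beta^2p(b)D$, and \eqref{eq:size} completes the proof.
\end{proof}

It remains to find a good marker in the library.

\subsection{When an Order Marker Suffices}

The segment \emph{spanned} by $S\subseteq\mathcal O$ is the smallest segment containing $S$. Since $\sigma$ is $2\Delta$-accurate, its utilities lie within $2\Delta$ of the interval $[\min_Su_l,\max_Su_l]$.

\begin{lemma}\label{lem:order}
Let $I$ be an interval of length $r\ge\Delta$. Suppose that every item of $S\subseteq\mathcal O$ has a point in $I$ whose level is within $1$ of $z$, and that
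\[
|S|\,p(z)\min\{1,r^2/\rho(z)^2\}\ge L^2.
\]
Then some order marker of the segment $\cG$ spanned by $S$ lies w.o.p.\ in the interior of $I$.
\end{lemma}
\begin{proof}
Let $\rho=\rho(z)$ and $M=\sum_{l\in\cG}\PP(U_l\in I)$. The items of $S$ alone give $M\gtrsim L^2(1+\rho/r)$. Every $l\in\cG$ has a point within $2\Delta$ of $I$ whose level is within $1$ of $z$. By Lemma~\ref{lem:levels}(iii), an endpoint $s$ of $I$ either has $F_l(s)\Fb_l(s)=0$, or has a level $\zeta$ for $l$ with $\rho(\zeta)\lesssim\rho+r$. In both cases, $F_l(s)\Fb_l(s)\lesssim(1+\rho/r)\PP(U_l\in I)$.

The number of values of $\cG$ above an endpoint thus has variance $O(M^2/L^2)$, so it is w.o.p.\ within $M/4$ of its mean. The two means differ by $M$. We take the index $h$ nearest to their midpoint.
\end{proof}

Let $c$ be the $m$-th largest value among all items other than $i$. If $\varphi^s\ne\varphi^{s'}$ for some $s,s'\in J$, then some $l\ne i$ has $U_l\in J$ and $U_l\ge c$. Up to a negligible event, this implies one of the following events.
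\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $E_*$: we have $c_m\le x^+$, together with $U_j\in J$ if $b\ge0$, or $U_j\le x^+$ if $b<0$.
\item $E_z$, for an integer $|z|\le L$: some $l\in\mathcal O$ has $U_l$ in both $J$ and its $z$-band, with $U_l\ge c_m$ if $b\ge0$, or $U_l\ge c_{m-1}$ if $b<0$.
\end{itemize}
By independence, $\PP(E_*)\lesssim p(b)\alpha_0\lesssim\tb\alpha_0\le L^{-35}D$.

\begin{lemma}\label{lem:steep}
If $\PP(E_z)\ge D/L^3$ for some $z$ with $\rho(z)\le L^{12}R_0$, then some order marker is good.
\end{lemma}
\begin{proof}
Let $\rho=\rho(z)$, and let $S$ be the set of items of $\mathcal O$ whose $z$-band meets $J$. Let $\alpha_l$ be the probability that at most $m-1$ (if $b\ge0$) or $m-2$ (if $b<0$) values of $\mathcal O\setminus\{l\}$ exceed $x^+$. Then
\begin{equation}\label{eq:Ez}
\PP(E_z)\lesssim g(z)\,t\sum_{l\in S}\alpha_l.
\end{equation}
All radii $r$ below are $O(L^{13}R_0)$, so the value $\pi=\alpha_0/2$ is always large enough.

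\emph{Case 1: $z<0\le b$, or $b<0\le z$.} Let $\tau$ be the smallest value (if $b\ge0$) or the largest value (if $b<0$) in the segment spanned by $S$. The bands beyond level $z$ have total length $O(L\rho)$. Hence the first condition of Definition~\ref{def:good} holds with $r=CL(\tb+\rho)$. If $\rho\le10t$, we are done, because the event in the second condition contains $E_z$.

Suppose that $\rho>10t$. Let $Z'$ count the items $l\in S$ with $U_l<x^-$ (if $b\ge0$) or $U_l>x^+$ (if $b<0$). Each item is counted with probability $\asymp p(z)$, and given that $l$ is counted, the event $c_m\le x^+$ has probability $\alpha_l$. By \eqref{eq:Ez},
\[
\EE\bigl[Z'\one\{c_m\le x^+\}\bigr]\gtrsim(\rho/t)\,\PP(E_z).
\]
The event in the second condition contains $\{Z'\ge1,\ c_m\le x^+\}$. If $|S|p(z)\ge L^2$, then $Z'\ge1$ w.o.p., and we take $\pi=\alpha_0/2$. Otherwise $Z'\lesssim L^2$ w.o.p., and we can take $\pi\gtrsim L^{-5}D\rho/t$. Both values suffice.

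\emph{Case 2: $b,z\ge0$, or $b,z<0$.} In the first situation $\alpha_l\le\alpha_0/F_l(x^+)\lesssim\alpha_0$, and in the second $\alpha_l\le\alpha_0$. So \eqref{eq:Ez} gives $|S|g(z)R_0\gtrsim L^{17}$. Let $z'=z$ if $\rho\ge R_0$, and otherwise take $z'$ from Lemma~\ref{lem:levels}(iv) with $\rho(z')=R_0$. Then $|S|p(z')\gtrsim L^{17}$. Put $r=CL\rho(z')$.

If $b\ge0$, the interval $I=[x^+-r,x^+]$ contains $u_l+Q(z'-1)$ for all $l\in S$. If $b<0$, the interval $I=[x^+,x^-+r]$ contains $u_l+Q(z'+1)$ for all $l\in S$, because $\rho(z')\ge L^{20}t$. Lemma~\ref{lem:order} gives an order marker in the interior of $I$. W.o.p.\ it satisfies the event in the second condition whenever $c_m\le x^+$, so we take $\pi=\alpha_0/2$.
\end{proof}

From now on we assume that the hypothesis of Lemma~\ref{lem:steep} fails.

\subsection{Existence of a Clock}\label{app:clock}

We first fix the typical position of the end of the list. Let $\alpha(s)=\PP(c\le s)$. Choose points $y_1>y_2>\cdots$ with $\alpha(y_a)=e^{-a}$, and let $y_0=+\infty$. Let $(w_a)_{a\ge1}$ be the piecewise linear partition of unity with these knots, where $w_1=1$ on $[y_1,\infty)$. Choose $x,x'\in J$ with $\TV(K_x,K_{x'})\ge D/2$. For a weight function $w$, put
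\[
\mathcal D(w):=\sum_\ell\Bigl|\EE\bigl[w(c)\bigl(\one\{\varphi^x=\ell\}-\one\{\varphi^{x'}=\ell\}\bigr)\bigr]\Bigr|.
\]
We have $\sum_a\mathcal D(w_a)\ge D$ and $\mathcal D(w_a)\lesssim e^{-a}$. We can therefore fix $a\le L$ with $\mathcal D(w_a)\gtrsim D/L$. Set
\[
\ab:=e^{-a},\qquad R:=L^{20}\,\tb\ab/D.
\]
Then $\ab\gtrsim D/L$. Since the two lists agree when $c>x^+$, we must have $y_{a+1}<x^+$. Consequently,
\begin{equation}\label{eq:R}
\ab\le e\,\alpha(x^+)\le e\,\alpha_0,\qquad L^{19}\tb\lesssim R\le eR_0,\qquad n\ab\tb\gtrsim L^{37}.
\end{equation}

Let $W_d=[x-d,x+d]$. A \emph{clock at radius $d$} is an integer level $z$, $|z|\le L$, such that the set $S$ of items of $\mathcal O$ whose $z$-band meets $W_d$ satisfies
\[
\rho(z)\ge Ld\qquad\text{and}\qquad|S|\,g(z)\ge L^3d/R^2.
\]

\begin{lemma}\label{lem:clock}
There is a clock at radius $L^{10}R$.
\end{lemma}
\begin{proof}
We have $\mathcal D(w_a)\le2\PP(\varphi^x\ne\varphi^{x'},\,c\le y_{a-1})$. The event $E_*$ and the events $E_z$ with $\rho(z)\le L^{12}R_0$ have total probability $O(D/L^2)$. So some $z$ with $\rho(z)>L^{12}R_0$ satisfies $\PP(E_z,\,c\le y_{a-1})\gtrsim D/L^2$.

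Let $S$ be the set of items of $\mathcal O$ whose $z$-band meets $J$, and let $\theta=F(Q(z))\ge p(z)$. For $l\in S$ we have $F_l(x^-)\asymp\theta$. Lowering $U_l$ cannot increase $c$, so
\[
\PP(U_l\in J,\ c\le y_{a-1})\lesssim\frac{g(z)t}{\theta}\,\PP(U_l<x^-,\ c\le y_{a-1}).
\]
W.o.p.\ only $O(|S|\theta+L)$ items of $S$ lie below $x^-$. Summing over $l$ gives
\[
D/L^2\lesssim\bigl(|S|g(z)+L/\rho(z)\bigr)\,t\ab.
\]
Since $\rho(z)\ge L^{11}R$, we obtain $|S|g(z)R\gtrsim L^{18}$. Thus $z$ is a clock at radius $L^{10}R$.
\end{proof}

Let $d$ be the first of the radii $2^sL^{10}R$, $s\ge1$, at which there is no clock. It exists, and $d\le4/L$, because $\rho\le2$. Take a clock $z_c$ at radius $d/2$, and let $\cC$ be the segment spanned by its set. Every point of $W_{10d}$ has level within $1$ of $z_c$ for every item of $\cC$.

Let $Z(s)$ be the number of items other than $i$ with value above $s$, so that $\alpha(s)=\PP(Z(s)\le m-1)$. For $s\in W_{10d}$, its variance satisfies $v(s)\gtrsim|\cC|p(z_c)\gtrsim L^{24}$. Lemma~\ref{lem:binomial} then gives the following for $s\in W_{10d}$, up to negligible terms:
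\begin{equation}\label{eq:tilt}
\PP(Z(s)\le m-4)\asymp\alpha(s)\asymp\PP(Z(s)\le m),\qquad\PP\bigl(Z(s)\in\{m-1,m\}\bigr)\lesssim\alpha(s)\sqrt{L/v(s)}.
\end{equation}
In particular, if $\alpha(s)\gtrsim\ab$, then the event $c_{m-2}\le s$ has probability $\asymp\alpha(s)$, even given the value of any one item. Taking $s=x^+$ shows that $m\ge3$.

\subsection{Existence of an Origin}

\begin{lemma}\label{lem:origin}
At least one of the following holds.
\begin{enumerate}[label=\textup{(\Alph*)},itemsep=1pt]
\item There are a point $s_1\in W_{3d}$ with $\alpha(s_1)\gtrsim\ab$, an interval $I\subseteq W_{5d}\cap[s_1,\infty)$ of length at most $L^9R$, and an order marker that lies w.o.p.\ in the interior of $I$.
\item There are a point $y_\flat\in W_{2d}$ with $\alpha(y_\flat)\ge e^{-2}\ab$, a number $\eta\in[R,4d/L^5]$, an interval $I\subseteq W_{3d}\cap[y_\flat+L^5\eta,\infty)$ of length $\eta$, a real level $z$ with $|z|\le L$, and a set $S\subseteq\mathcal O$, such that every item of $S$ has a point in $I$ whose level is within $1/2$ of $z$, and
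\[
R\le\rho(z)<L\eta,\qquad|S|\,p(z)R^2/\rho(z)^2\ge L^9.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Call \emph{steps} the intervals $[y_{a'+1},y_{a'}]$ with $\max\{1,a-2\}\le a'\le a+1$.

\emph{Case 1: some step $[s_1,s_2]$ has length at most $L^6R$ and meets $W_{2d}$.} The density of $c$ at $s$ is at most $\sum_{l\ne i}f_l(s)\,\PP(Z(s)\in\{m-1,m\})$. Also, $c$ falls in the step with probability $(1-1/e)\alpha(s_2)$. Let $v$ be the minimum of $v(s)$ on the step. By \eqref{eq:tilt}, the expected number of values in the step is $\gtrsim\sqrt{v/L}$. So for some integer level $z$, the set $S$ of items of $\mathcal O$ whose $z$-band meets the step satisfies
\[
|S|\,g(z)\min\{\rho(z),L^6R\}\gtrsim\sqrt v/L^{3/2}.
\]
In particular, $|S|p(z)\gtrsim L^{10}$. If $\rho(z)\ge L^9R$, then also $v\gtrsim|S|p(z)$, and the display gives $|S|p(z)(L^9R)^2/\rho(z)^2\gtrsim L^3$. In either case Lemma~\ref{lem:order} applies to $I=[s_1,s_1+L^9R]$, and (A) holds.

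\emph{Case 2: every step that meets $W_{2d}$ is longer than $L^6R$.} Let $w$ be the product of $w_a$ with the function that equals $1$ up to $x^+$, decreases linearly to $0$ at $x^++R$, and vanishes afterwards. Then $\mathcal D(w)=\mathcal D(w_a)$. The function $w$ is $O(1/R)$-Lipschitz on $W_d$. It vanishes outside $(y_{a+1},y^+)$, where $y^+=\min\{y_{a-1},x^++R\}$. Consider the increasing map
\begin{equation}\label{eq:Phi}
\Phi(s):=s+(x'-x)\,\bigl(1-|s-x|/d\bigr)_+.
\end{equation}
It sends $x$ to $x'$, moves each point by at most $t$, and is the identity outside $W_d$.

Put $\hat y=\max\{y^+,\Phi^{-1}(y^+)\}$. We claim that $\alpha(\hat y)\le e^2\ab$. This is clear if $a\le2$ or $\hat y\le y_{a-1}$. Otherwise $y_{a-1}\in W_d$ and $\hat y\le y_{a-1}+t$. The step above $y_{a-1}$ is then longer than $t$, so $\hat y\le y_{a-2}$.

Let $\tilde U_l=\Phi(U_l)$ for $l\ne i$. Then $\varphi^x(U)=\varphi^{x'}(\tilde U)$ and $c(\tilde U)=\Phi(c(U))$. With $\Psi_\ell:=w(c)\one\{\varphi^{x'}=\ell\}$, this gives
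\[
\mathcal D(w)\le\EE|w(c)-w(\Phi(c))|+\sum_\ell\bigl|\EE\Psi_\ell(\tilde U)-\EE\Psi_\ell(U)\bigr|.
\]
The first term is $\lesssim(t/R)\alpha(\hat y)\lesssim\ab\tb/R$. Each $\Psi_\ell$ depends only on the censored values $\max(U_l,y_{a+1})$, and $\sum_\ell\Psi_\ell\le\one\{c\le y^+\}$. We bound the second term by Lemma~\ref{lem:deform}, with $y=y_{a+1}$ and $\mathcal E=\{c\le y^+\}$.

The hypothesis of that lemma holds with $\alpha^*\lesssim\ab$. If $y^+$ lies below $W_d$, then $\Phi$ does not affect $\mathcal E$, and conditioning on one value in $W_d$ can only make $\mathcal E$ less likely. Otherwise $\hat y\in W_d$. In that case $\mathcal E$ forces $Z(\hat y)\le m-1$, whichever coordinates $\Phi$ is applied to. Its probability, even given one coordinate, is then at most $\PP(Z(\hat y)\le m)\lesssim\ab$ by \eqref{eq:tilt}.

We obtain $D/L\lesssim(\ab\tb/R)(L+\Gamma)=L^{-20}D(L+\Gamma)$, where $\Gamma$ is defined in \eqref{eq:Gamma}. Hence $\Gamma\gtrsim L^{19}$. Item $j$ contributes $O(L)$ to $\Gamma$. For each level with $\rho(z)\ge Ld$, the second summand in \eqref{eq:Gamma} contributes $O(L^3)$, because there is no clock at radius $d$. For each other level, that summand is at most $L^2\cost(z)$. So for some $z$, the set $S$ of items of $\mathcal O$ whose $z$-band meets $W_d\cap[y_{a+1}-t,\infty)$ satisfies $|S|\cost(z)\gtrsim L^{16}$.

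For $l\in S$, choose a point $s_l$ in this intersection. If $\rho(z)<R$, replace $z$ by the level $z'$ of Lemma~\ref{lem:levels}(iv) with $\rho(z')=R$, and replace $s_l$ by $u_l+Q(z')$. This moves $s_l$ by $O(LR)$. In all cases, we now have
\[
\rho(z)\ge R,\qquad|S|\,p(z)R^2/\rho(z)^2\gtrsim L^{16},\qquad s_l\in W_{2d}.
\]
Let $y_\flat=\max\{y_{a+2},x-2d\}$. Then $s_l-y_\flat\ge L^6R/2$. Indeed, if $y_\flat=x-2d$, this follows from $d\ge L^{10}R$. Otherwise the step $[y_{a+2},y_{a+1}]$ meets $W_{2d}$ and is longer than $L^6R$.

The distances $s_l-y_\flat\in[L^6R/2,4d]$ fall in $O(L)$ dyadic ranges. Keep the most populated range, write it as $[L^5\eta,2L^5\eta)$, and cut it into $L^5$ parts of length $\eta$. Keep the items of the most populated part, and let $I$ be the corresponding interval of points. The new set $S$ satisfies $|S|p(z)R^2/\rho(z)^2\gtrsim L^{10}$.

If $\rho(z)<L\eta$, this is (B). Otherwise, all points of $I$ have level within $1$ of $z$ for every item of $S$. Lemma~\ref{lem:order}, applied to a subinterval of length $R$, then gives (A) with $s_1=y_\flat$.
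\end{proof}

\subsection{Calibration of the Anchor}

Let $Y(s)$ be the number of values of $\cC$ above $s$, so that $Y_l=Y(U_l)$. Put $\Lambda(s)=\EE Y(s)$ and $\lambda=|\cC|g(z_c)\ge L^3d/(2R^2)$. On $W_{10d}$ we have $-\Lambda'\asymp\lambda$. Let $\vartheta=Y(x)-\Lambda(x)$ be the random offset of the clock in a given round. Apply Bernstein's inequality to $Y(s)-Y(x)$ at the endpoints of $W_{10d}$ and at the $O(k)$ points of $W_{10d}$ where $\Lambda$ is an integer. By monotonicity, w.o.p.
\begin{equation}\label{eq:reading}
|Y(s)-\Lambda(s)-\vartheta|\lesssim\sqrt{L\lambda d}\lesssim\lambda R/L\qquad\text{for all }s\in W_{10d}.
\end{equation}
The purpose of an anchor is to estimate $\vartheta$. Anchors are functions of the complete ordering of $\mathcal O$, so they are defined even on rounds that are not usable. We say that $A$ has \emph{center} $\gamma$ and \emph{error} $E$ if w.o.p.\ $|A-\vartheta-\gamma|\le\lambda E$ on a new round. The center may depend on the training data.

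\begin{lemma}\label{lem:anchor}
For some choice of parameters, w.o.p.\ over the training batches, the last anchor has error $O(L^9R)$ and center $O(k)$. Moreover, there is $s_1\in W_{10d}$ with $\alpha(s_1)\gtrsim\ab$ such that w.o.p.\ a new round is usable whenever $c_{m-2}\le s_1$.
\end{lemma}
\begin{proof}
In case (A) of Lemma~\ref{lem:origin}, use the order marker given there to define $A_0$, take $\ob=0$, and perform no refinement. The claim follows from \eqref{eq:reading}.

Consider case (B). We treat $z\ge0$. For $z<0$ we use the other direction, and the same argument applies with lower tails in place of upper tails; the choice of $\ob$ and Step~1 do not involve the direction.

Let $\cG$ be the segment spanned by $S$. Let $z_0$ be the largest integer in $[0,z]$ with $\rho(z_0)\ge L\eta$. By Lemma~\ref{lem:levels}(i), $e^{-z_0}\le\rho(z_0)\le eL\eta\lesssim L^{-5}$. We perform one refinement for each $\kappa=0,\dots,\lfloor z\rfloor-z_0$, and write $z_\kappa=z_0+\kappa$, $\rho_\kappa=\rho(z_\kappa)$ and $p_\kappa=e^{-z_\kappa}$. Then
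\[
R\lesssim\rho_\kappa\lesssim L\eta,\qquad|\cG|\,p_\kappa\gtrsim L^9.
\]
Fix $s_0\in I$. For every item of $\cG$, all points with level in $[z_0-O(1),z+O(1)]$ lie within $O(L^2\eta)$ of $s_0$.

\emph{Choice of the blocks.} Take $q=\max\{1,\lfloor\tb|\cG|\rfloor\}$. Call a block \emph{narrow} if its utilities differ by at most $R/L$. If $q=1$, all blocks are narrow. Otherwise there are at least $\lfloor1/\tb\rfloor$ blocks. The utilities of $\cG$ have range $O(1)$ and $\sigma$ is $2\Delta$-accurate, so the ranges of the blocks add up to $O(1)$ plus $O(\Delta)$ per block. Their average is therefore $O(\tb)$, and by \eqref{eq:R} at least half of the blocks are narrow. By \eqref{eq:R} we also have
\begin{equation}\label{eq:pool}
n\ab\,qp_\kappa\gtrsim L^{37}(1+qp_\kappa).
\end{equation}

\emph{Choice of $\ob$.} Cut $[y_\flat,y_\flat+L^5\eta/2]$ into $L+2$ equal parts. As $\alpha(y_\flat)\ge e^{-L-2}$, one part $[s_1,s_2]$ has $\alpha(s_2)\le e\,\alpha(s_1)$. Its length is $\asymp L^4\eta$. Let $\bar s$ be its midpoint, and put $\ob=\lfloor\Lambda(\bar s)-\Lambda(s_0)\rfloor\gtrsim\lambda L^5\eta$.

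We prove by induction that $A_\kappa$ has error $\rho_\kappa/\sqrt L$ and a center
\[
\gamma_\kappa=\Lambda(s_0)+O\bigl((\kappa+1)\lambda L\eta\bigr).
\]
Lemma~\ref{lem:order} gives an index $h_0$ whose order marker lies in $I$. So $A_0$ has center $\Lambda(s_0)$ and error $O(\eta)\le\rho_0/\sqrt L$. Now assume the claim for $A_\kappa$.

\emph{Step 1: usable rounds.} W.o.p.\ $A_\kappa+\ob=\vartheta+\Lambda(\bar s)+O(\lambda L^2\eta)$, which lies strictly between $Y(s_2)$ and $Y(s_1)$ by \eqref{eq:reading}. Hence, w.o.p.,
\begin{equation}\label{eq:sandwich}
c_{m-2}\le s_1\ \Longrightarrow\ \text{the round is usable}\ \Longrightarrow\ c_{m-2}\le s_2.
\end{equation}
By \eqref{eq:tilt}, both outer events have probability $\asymp\alpha(s_1)$, even given the value of one item.

\emph{Step 2: the offsets.} For a block $\cB$, let $M_\cB(s)=\sum_{l\in\cB}\Fb_l(s)$. For a large absolute constant $C_1$, choose $s^-<s^+$ with $M_\cB(s^-)=C_1qp_\kappa$ and $M_\cB(s^+)=qp_\kappa/C_1$. Both points lie in
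\begin{equation}\label{eq:range}
\Bigl[\min_{l\in\cB}u_l+Q(z_\kappa-O(1)),\ \max_{l\in\cB}u_l+Q(z_\kappa+O(1))\Bigr].
\end{equation}
Count the pairs formed by a usable training round and an item $l\in\cB$ with $U_l>s^\pm$. By \eqref{eq:sandwich}, this count lies w.o.p.\ between two sums of $n$ i.i.d.\ terms, each sum having mean $\asymp n\alpha(s_1)M_\cB(s^\pm)$. Each term is w.o.p.\ $O(L+qp_\kappa)$. By \eqref{eq:pool} and Bernstein's inequality for the truncated terms, the count is w.o.p.\ $\asymp n\alpha(s_1)M_\cB(s^\pm)$, with constants independent of $C_1$.

Take $h_1=\lceil n\alpha(s_1)qp_0\rceil$. For large $C_1$, the count is above $\lceil e^{-\kappa}h_1\rceil$ at $s^-$ and below it at $s^+$. By \eqref{eq:reading} and the induction hypothesis,
\[
\Lambda(s^+)-O(\lambda\rho_\kappa/\sqrt L)\ \le\ \gamma_\kappa+o_\cB\ \le\ \Lambda(s^-)+O(\lambda\rho_\kappa/\sqrt L).
\]
In particular, $|o_\cB|\lesssim\lambda L^2\eta$, so $o_\cB<\ob$ and the parameters are not discarded.

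\emph{Step 3: the new anchor.} For $0\le\xi\le L\lambda\rho_\kappa$, define $s_\cB(\xi)\in W_{10d}$ by $\Lambda(s_\cB(\xi))=\gamma_\kappa+o_\cB+\xi$, and let $M(\xi)=\sum_\cB M_\cB(s_\cB(\xi))$. By Step~2, $s_\cB(0)$ is within $O(\rho_\kappa/\sqrt L)$ of $[s^-,s^+]$.

Below level $z_\kappa$ the hazard rate is at most $1/\rho_\kappa$, so $\Fb_l(s-\rho_\kappa)\le e(\Fb_l(s)+p_\kappa)$ for all $s$ and $l$. This bounds $M(0)$. For the items of a narrow block, \eqref{eq:range} shows that $s_\cB(\xi)$ has level between $0$ and $z_\kappa+O(1)$. By Lemma~\ref{lem:levels}(ii), their density there is $\gtrsim p_\kappa/\rho_\kappa$. Therefore, for an absolute constant $C_2$,
\[
M(0)\le C_2|\cG|p_\kappa,\qquad M'(\xi)\gtrsim\frac{|\cG|p_\kappa}{\lambda\rho_\kappa}.
\]
Take $h_2=\lceil2C_2|\cG|p_0\rceil$ and $h=\lceil e^{-\kappa}h_2\rceil$. Define $\xi_\pm$ by $M(\xi_\pm)=h\pm C\sqrt{Lh}$. Then
\[
0\le\xi_-\le\xi_+\lesssim\lambda\rho_\kappa,\qquad\xi_+-\xi_-\lesssim\lambda\rho_\kappa\sqrt{L/(|\cG|p_\kappa)}.
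\]
On a new round, the number of items $l$ with $U_l>s_\cB(\xi)$, where $\cB$ is the block of $l$, is a sum of independent indicators with mean $M(\xi)$. W.o.p.\ it is less than $h$ at $\xi_-$ and at least $h$ at $\xi_+$. By \eqref{eq:reading}, $A_{\kappa+1}$ has center $\gamma_{\kappa+1}=\gamma_\kappa+\xi_-$ and error
\[
O\Bigl(\rho_\kappa\sqrt{L/(|\cG|p_\kappa)}+R/L\Bigr)\le\rho_{\kappa+1}/\sqrt L.
\]
This completes the induction. At the last refinement $z_\kappa=\lfloor z\rfloor$, so the error is $O(R)$ by the inequality in (B). The claim on usable rounds is \eqref{eq:sandwich} for the last anchor.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:finish}

Let $A$ be the anchor of Lemma~\ref{lem:anchor}, with center $\gamma$, and put $r=CL^9R$ for a large $C$. Let $\mathcal E$ be the event $c_{m-2}\le\min\{s_1,x^+\}$. By \eqref{eq:R} and \eqref{eq:tilt},
\[
\PP(\mathcal E)\gtrsim\ab\gtrsim L^{-29}Dr/\tb,
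\]
and w.o.p.\ the round is usable on $\mathcal E$.

If $b\ge0$, take $o^\star=\lfloor\Lambda(x^+-r/2)-\gamma\rfloor$. By \eqref{eq:reading}, the $(A+o^\star)$-th value of $\cC$ lies w.o.p.\ in $(x^+-r,x^+]$. The clock marker is either $+\infty$ or the larger of this value and $c_{m-2}$. So w.o.p.\ $\tau\ge x^+-r$, and $\max(\tau,c_m)\le x^+$ on $\mathcal E$.

If $b<0$, take $o^\star=\lfloor\Lambda(x^++r/2)-\gamma\rfloor$. The $(A+o^\star)$-th value of $\cC$ then lies w.o.p.\ in $(x^+,x^-+r]$. The marker is either $+\infty$ or this value. On $\mathcal E$ the item is in the short list, so $\max(x^-,c_{m-1})\le\tau<\infty$.

In both cases the clock marker is good, and Lemma~\ref{lem:good} completes the proof.\qed

\subsection{Information-theoretic Lower Bound}

We prove Theorem~\ref{thm:lower}. Let $(i,j)$ attain $H_\eps$. The output puts $i$ before $j$ with probability at least $1-\delta$ under $P$, and at most $\delta$ under $P^{ij}$. If $T$ is fixed, the laws of $T$ lists are therefore at total variation distance at least $1-2\delta$. Hence $(1-H_\eps)^{2T}\le4\delta$. Since $-\log(1-H_\eps)\le2H_\eps$ for $H_\eps\le1/2$, this is the second claim.

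For a stopping time, put $n=\lfloor4\EE_{\bm u}T\rfloor$. The event that $T\le n$ and the output puts $i$ before $j$ has probability at least $5/8$ under $P$, by Markov's inequality, and at most $1/8$ under $P^{ij}$. Hence $1/4\le1-(1-H_\eps)^{2n}\le2nH_\eps$, which is the first claim.\qed

\section{Technical Results and Proofs for Section~\ref{sec:rates}}

Let $X\in\{-1,0,1\}$ be a function of the list that changes sign when the labels $i$ and $j$ are exchanged. By data processing,
\begin{equation}\label{eq:dp}
H_{ij}\ge\Bigl(\sqrt{\PP(X=1)}-\sqrt{\PP(X=-1)}\Bigr)^2\ge\cI(X)/2.
\end{equation}

\subsection{Smooth Noise}

We prove Theorem~\ref{thm:smooth}. In the normalization $\rho(0)=1$ we have $Q(1)-Q(0)\ge1/2$, so $V\gtrsim1$. The lower bound on $H_{ij}$ then follows from \eqref{eq:direct} and \eqref{eq:dp}. Also, \eqref{eq:direct} gives $H_{ij}\le2P_i^{(m)}$, which is the upper bound for $\Delta\ge1$.

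Let $\psi=(f'/f)(N_i)$. Move the utility of $i$ along $[u_j,u_i]$, and reveal all other values. The list is then a function of $\max(U_i,c)$, where $c$ is the $m$-th largest revealed value. Given $c$, and with $\theta=\PP(U_i>c\mid c)$, the Fisher information of this censored observation is
\[
\EE\bigl[\psi^2\one\{U_i>c\}\mid c\bigr]+\frac{\EE[\psi\one\{U_i\le c\}\mid c]^2}{1-\theta}.
\]
Since $\psi$ is sub-exponential, the first term is at most $C_\nu\theta\log^2(e^2/\theta)$. By the Cauchy--Schwarz inequality and $\EE\psi=0$, the second term is at most the first if $\theta\le1/2$, and is always at most $\EE\psi^2$.

The function $\theta\log^2(e^2/\theta)$ is concave and increasing on $[0,1]$, and $\EE\theta\le P_i^{(m)}$ along the path. So the Fisher information is at most $C_\nu P_i^{(m)}\log^2(e/P_i^{(m)})$. Integrating its square root bounds $\Hel(P,P')$, with $P'$ as in the proof of Lemma~\ref{lem:local}. Finally, $H_{ij}\le4\Hel^2(P,P')$.\qed

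\subsection{Noise with Sharp Edges}

We prove Theorem~\ref{thm:edges}. Here constants may depend on $\gamma$, which also absorbs the normalization $\rho(0)=1$. Let $k$ be large, and put
\[
L=\lceil C_0\log k\rceil,\qquad R=k^{-2/(3+\gamma)},\qquad d=kR^2.
\]
Then $kdR^{1+\gamma}=1$ and $1/k\ll R\ll d\ll1$, with polynomial gaps. We must show that $H_\eps$ equals $k^{-2}R^{\gamma-1}$ up to powers of $L$. For the Beta law, $\rho(z)$ is comparable to the distance from $Q(z)$ to the nearer end of $[0,1]$, and $p\asymp\rho^{1+\gamma}$.

\emph{Upper bound.} Take two neighbors, so that $\Delta=1/k$, and a level $b$ with $t=|J_b|\le R$. Apply Lemma~\ref{lem:deform} with $\tb=t$, $y=-\infty$ and $\alpha^*=1$. We have $|S_z|\lesssim k(d+\rho(z))$, and $\cost(z)\lesssim R^{1+\gamma}$, and $k\rho(z)\cost(z)\lesssim kR^2$. Each level therefore contributes $O(1)$ to \eqref{eq:Gamma}, and $\Gamma\lesssim L$. Since $\Phi$ preserves lists, $D_b\lesssim Lt/R$ up to a negligible term. For the other levels we use $D_b\le1$. Lemma~\ref{lem:local} gives
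\[
H_\eps\lesssim L^3k^{-2}\sup_{t>0}t^{\gamma-1}\min\{1,t/R\}=L^3k^{-2}R^{\gamma-1}.
\]

\emph{Lower bound.} Let $u_i>u_j$. Gaps of at least $1/8$ are covered by Theorem~\ref{thm:smooth}. For smaller gaps, the symmetry of the model under reflection lets us assume $u_i\le2/3$. Put
\[
x=u_i+1,\qquad\cC=\{l:\tfrac18\le u_l-u_i\le\tfrac14\},\qquad S=\{l:0<u_l-u_i\le d\}.
\]
Define $Y$, $\Lambda$ and $\vartheta$ as before. On $W_d$ we have $-\Lambda'\asymp k$ and, as in \eqref{eq:reading}, w.o.p.\ $|Y-\Lambda-\vartheta|\lesssim\sqrt{Lkd}=kR\sqrt L$. Since $|S|\asymp R^{-(1+\gamma)}$, w.o.p.\ some $l\in S$ has $N_l\ge1-O(LR)$. No item has $N_l>1$. Hence, w.o.p.,
\[
\min_{l\in S}\bigl(Y(U_l)-\Lambda(u_l+1)\bigr)=\vartheta+O(kLR).
\]
The left side is a function of the ordering of $\mathcal O$. Adding a constant and rounding gives the index of an item of $\cC$ whose value $\tau$ lies w.o.p.\ in $[x-2r,x-r]$, where $r=CLR$. The statistic $\one\{U_i>\tau\}-\one\{U_j>\tau\}$ has mean $\gtrsim r^\gamma/k$ and second moment $\lesssim r^{1+\gamma}$. By \eqref{eq:dp}, $H_{ij}\gtrsim k^{-2}r^{\gamma-1}\gtrsim k^{-2}R^{\gamma-1}/L$.\qed

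\section{Auxiliary Results}\label{app:aux}

\subsection{Sums of Bernoulli Variables}

\begin{lemma}\label{lem:binomial}
Let $Z$ be a sum of independent Bernoulli variables with variance $v\ge L^2$. For every integer $h$,
\[
\PP(Z\le h)\le\exp\bigl(C\sqrt{L/v}\bigr)\,\PP(Z\le h-1)+e^{-L}.
\]
\end{lemma}
\begin{proof}
We use the theorem of \citet{darroch}: the law of a sum of independent Bernoulli variables is unimodal, and its modes are within $1$ of its mean. Let $\theta=C\sqrt{L/v}\le1$. The law proportional to $e^{-\theta y}\PP(Z=y)$ is again the law of such a sum. Tilting by at most $1$ reduces each variance by a factor of at most $e$, so its mean is at most $\EE Z-\theta v/e$. Hence
\[
\PP(Z=y)\le e^\theta\,\PP(Z=y-1)\qquad\text{for all }y\ge\EE Z-\theta v/e+2.
\]
For large $C$, Bernstein's inequality shows that the smaller values of $y$ have total probability at most $e^{-L}$. We sum over $y\le h$.
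\end{proof}

\subsection{The Cost of an Increasing Deformation}

\begin{lemma}\label{lem:deform}
Let $|x-x'|\le t\le\tb\le R\le d/2$, let $\Phi$ be given by \eqref{eq:Phi}, and let $y\in[-\infty,\infty)$. For $\omega\in[0,1]$, let $\PP^\omega$ be the law of independent variables $(V_l)_{l\ne i}$, where $V_l=\max(\Phi(U_l),y)$ with probability $\omega$ and $V_l=\max(U_l,y)$ otherwise. Let $\mathcal E$ be an event such that, for all $\omega$ and $l$, $\PP^\omega(\mathcal E)\le\alpha^*$, and $\PP^\omega(\mathcal E\mid V_l)\le\alpha^*$ whenever $V_l\in W_d$. Then, up to a negligible term, the variation measure of $\PP^1-\PP^0$ satisfies
\[
|\PP^1-\PP^0|(\mathcal E)\lesssim\alpha^*\,\frac{\tb}{R}\,(L+\Gamma).
\]
Here, with $S_z$ the set of items $l\ne i$ whose $z$-band meets $W_d\cap[y-t,\infty)$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{|z|\le L}|S_z|\Bigl(\cost(z)+\frac{R^2}{d^2}\,g(z)\min\{\rho(z),d\}\Bigr),\qquad\cost(z):=p(z)\min\Bigl\{\frac{R^2}{\rho(z)^2},\frac R{\rho(z)}\Bigr\}.
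\end{equation}
\end{lemma}
\begin{proof}
Let $\PP_l^\omega$ be the law of $V_l$. For $0<\omega<1$, let $\xi_l$ be the density of $\PP_l^1-\PP_l^0$ with respect to $\PP_l^\omega$, evaluated at $V_l$. The $\xi_l$ are independent and centered, and $\xi_l=0$ unless $V_l\in W_d$. Differentiating the product measure in $\omega$ gives
\[
|\PP^1-\PP^0|(\mathcal E)\le\sup_{0<\omega<1}\EE^\omega\Bigl[\Bigl|\sum_l\xi_l\Bigr|\one_{\mathcal E}\Bigr].
\]
Put $\theta=\tb/R$ and $\Gamma'=\sum_l\EE^\omega\min\{\xi_l^2/\theta^2,|\xi_l|/\theta\}$. The terms with $|\xi_l|>\theta$ contribute at most $\alpha^*\theta\Gamma'$. The sum of the terms with $|\xi_l|\le\theta$ has mean at most $\theta\Gamma'$ in absolute value, and variance at most $\theta^2\Gamma'$. So it is w.o.p.\ $O(\theta(\Gamma'+L))$, and it never exceeds $k$ in absolute value. It remains to show that $\Gamma'\lesssim\Gamma+ke^{-L}/\theta$.

Call a point \emph{smooth} for $l$ if it has a level $\zeta$ with $\rho(\zeta)\ge2t$, and \emph{rough} otherwise. We bound three kinds of contribution.

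\emph{Smooth points of $W_d$ above $y$.} By Lemma~\ref{lem:levels}, the densities of $\Phi(U_l)$ and $U_l$ at such a point are comparable, and their ratio is $1+O(t/\rho(\zeta)+t/d)$. Hence $|\xi_l|/\theta\lesssim R/\rho(\zeta)+R/d$. Integrating over the $z$-band gives the two summands of \eqref{eq:Gamma}.

\emph{A smooth atom at $y\in W_d$, of level $\zeta$.} Both masses of the atom are $\asymp F_l(y)\ge p(\zeta)$, and they differ by $O(p(\zeta)t/\rho(\zeta))$. The contribution is $O(\cost(\zeta))$.

\emph{Rough points, including a rough atom.} By Lemma~\ref{lem:levels}(iii), a point within $t$ of a rough point either has no level or has scale at most $6t$. So the mass of $|\PP_l^1-\PP_l^0|$ on rough points is at most a constant times the probability that $U_l$ lies in $W_d\cap[y-t,\infty)$ and has scale at most $6t$. A band containing such points has $\rho(z)\lesssim\tb$, and contributes $O(p(z)/\theta)\lesssim\cost(z)$.

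Levels outside all bands contribute $O(e^{-L}/\theta)$ per item. Summing over items and levels completes the proof.
\end{proof}

\end{document}
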